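\documentclass[aps,prb,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Conductance of a chaotic cavity with single-channel contacts and a voltage probe: A derivation from two unit vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short derivation of the conductance distribution found by Brouwer and Beenakker for a chaotic cavity with two ideal single-channel contacts and a voltage probe, with ($\beta=1$) or without ($\beta=2$) time-reversal symmetry. As in their work, the probe has either one channel of arbitrary transparency or $N$ ideal channels. The deviation of the conductance from its classical value is a bilinear form in two unit vectors, each uniformly distributed over the sphere. Their closed-form results then follow from elementary integrals in one variable. For $N\to\infty$ we prove their expansions of the mean and variance, and we prove convergence to the non-Gaussian distribution by which they later replaced the Gaussian that they first announced.
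\end{abstract}

\maketitle

\section{Introduction}

A voltage probe returns every electron that it takes from a conductor, but not its phase~\cite{Buettiker}. The effect is largest in a chaotic cavity with two ideal single-channel contacts. Without the probe, the conductance $G$ of such a cavity (in units of $2e^2/h$) is spread over the whole interval $[0,1]$, with density $P(G)=\frac12\beta G^{\beta/2-1}$~\cite{BM94,JPB}. Here $\beta=1$ if time-reversal symmetry holds and $\beta=2$ if it is broken.

Brouwer and Beenakker~\cite{BB95} determined what a probe with $N$ channels of transparency $\Gamma$ does to this distribution. For $\beta=1,2$ they obtained:
\begin{enumerate}
\item[(i)] for $N=1$, the density $P(G)$ as a quadrature for all $\Gamma$ and in closed form for $\Gamma=0,1$, and the mean and variance in closed form for all $\Gamma$;
\item[(ii)] for $N\ge2$ and $\Gamma=1$, the density $P(G)$ as a quadrature;
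\item[(iii)] for $N\to\infty$ and $\Gamma=1$, the concentration of $G$ at $\frac12$, with the mean up to ${\cal O}(N^{-2})$ and the variance up to ${\cal O}(N^{-3})$.
\end{enumerate}
We prove all of these results. Ref.~\cite{BB95} also asserts that the peak in (iii) is Gaussian. That assertion is false, as its authors pointed out when they gave the correct shape in Ref.~\cite{BB97}. We prove the corrected statement.

The obstacle is that $G$ is a nonlinear function of transmission probabilities which are tied together by unitarity. Ref.~\cite{BB95} uses these probabilities as coordinates. For $N=1$ this requires the determinant of a $6\times6$ or $9\times9$ metric tensor, followed by a multiple integral of a singular weight over a curved domain. For $N\ge2$ the weight is taken from Ref.~\cite{PereyraMello}. Baranger and Mello~\cite{BM95} independently found the mean for an ideal single-channel probe, and the leading large-$N$ terms of the mean and variance. The work closest to ours is Ref.~\cite{BB97}, which treats many weakly coupled channels by a polar decomposition of the scattering matrix. The unitary factors are parameterized there by Euler angles, and $P(G)$ becomes a four-dimensional integral that is done numerically. Recently, closed-form distributions were obtained in the same $3\times3$ ensembles for a model of a monitored cavity, in which the observable is linear in the transmission probabilities~\cite{BST}.

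We take the polar decomposition from Ref.~\cite{BB97} and represent its two unitary factors, in the familiar way, by points $\mathbf n$ and $\mathbf m$ on the Bloch sphere. The simplification comes from the observation that the nonlinear part of $G$ then merely changes one coefficient of the linear part:
\begin{equation}
1-2G=a\,n_zm_z+b\,(n_xm_x+n_ym_y). \label{main}
\end{equation}
The statistics of $\mathbf n$ and $\mathbf m$ does not depend on the probe, which enters only through the two numbers $a$ and $b$. For $N=1$ one has $a=1$, and $b$ is the modulus of the reflection amplitude of the probe. No parameterization of the full scattering matrix is needed. Beyond linear algebra and elementary probability, we quote only Wishart's classical formula for the distribution of a Gram matrix.

Eq.~(\ref{main}) is derived in Sec.~\ref{sec2}. Result (i) follows in Sec.~\ref{sec3}, and results (ii) and (iii) in Sec.~\ref{sec4}.

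\section{Formulation in terms of two unit vectors}
\label{sec2}

The model is that of Ref.~\cite{BB95}. Leads 1 and 2 have one ideal channel each, and lead 3 is the probe. The scattering matrix $S$ is unitary, of size $M=N+2$, and symmetric if $\beta=1$. Let $S_{kl}$ be its block from lead $l$ to lead $k$, and let $T_{kl}=\tr S_{kl}^{\vphantom\dagger}S_{kl}^\dagger$. When the probe draws no current, the conductance is
\begin{equation}
G=T_{12}+\frac{T_{13}T_{32}}{T_{31}+T_{32}}. \label{G}
\end{equation}
For $\Gamma=1$, $S$ is drawn from the circular ensemble. This means that $S=UU'^\dagger$ with $U$ Haar distributed in the unitary group, where $U'=U^*$ if $\beta=1$ and $U'$ is an independent copy of $U$ if $\beta=2$. For $0<\Gamma\le1$ the density of $S$ relative to the circular ensemble is the Poisson kernel
\begin{equation}
P(S)\propto|\det(1-\gamma S_{33})|^{-(\beta M+2-\beta)},\qquad \gamma=\sqrt{1-\Gamma}. \label{Poisson}
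\end{equation}
The denominator in Eq.~(\ref{G}) is nonzero with probability one. The case $\Gamma=0$ is understood as a limit.

We first express $G$ in terms of the upper left $2\times2$ block $r$ of $S$ and the Pauli matrices $\sigma_x,\sigma_y,\sigma_z$. Put
\begin{equation}
\Sigma=2-\tr rr^\dagger,\qquad
Q(r)=\tr\sigma_zr\sigma_zr^\dagger=|r_{11}|^2+|r_{22}|^2-|r_{12}|^2-|r_{21}|^2 .
\end{equation}
Unitarity gives $T_{k3}=1-(rr^\dagger)_{kk}$ and $T_{3k}=1-(r^\dagger r)_{kk}$ for $k=1,2$. Hence $T_{31}+T_{32}=\Sigma$ and
\[
\tr\sigma_zrr^\dagger=\Sigma-2T_{13},\qquad
\tr\sigma_zr^\dagger r=2T_{32}-\Sigma,\qquad
Q=2-4T_{12}-2T_{13}-2T_{32}+\Sigma .
\]
Multiplying the first two expressions, dividing by $\Sigma$, and adding the third, we obtain
\begin{equation}
2-4G=Q(r)+\Sigma^{-1}(\tr\sigma_zrr^\dagger)(\tr\sigma_zr^\dagger r). \label{traces}
\end{equation}

Now write $r=uDv$, with $u,v$ unitary, $D=\diag(\sqrt{1-\tau_1},\sqrt{1-\tau_2})$, and $0\le\tau_i\le1$. For $\beta=1$ one can take $v=u^{\rm T}$ (Takagi's factorization of a symmetric matrix). Define real unit vectors by
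\[
\mathbf n\cdot\boldsymbol\sigma=u^\dagger\sigma_zu,\qquad
\mathbf m\cdot\boldsymbol\sigma=v\sigma_zv^\dagger .
\]
With $b=\det D$ one has $D\sigma_xD=b\sigma_x$ and $D\sigma_yD=b\sigma_y$, so that
\[
Q=\tr(\mathbf n\cdot\boldsymbol\sigma)D(\mathbf m\cdot\boldsymbol\sigma)D
=(2-\tau_1-\tau_2)\,n_zm_z+2b\,(n_xm_x+n_ym_y).
\]
The other two traces in Eq.~(\ref{traces}) are $(\tau_2-\tau_1)n_z$ and $(\tau_2-\tau_1)m_z$, and $\Sigma=\tau_1+\tau_2$. This proves Eq.~(\ref{main}), with
\begin{equation}
a=1-\frac{2\tau_1\tau_2}{\tau_1+\tau_2},\qquad b=\sqrt{(1-\tau_1)(1-\tau_2)}. \label{ab}
\end{equation}
The inequalities between harmonic, geometric, and arithmetic means give $b\le1-\frac12\Sigma\le a\le1$.

The weight (\ref{Poisson}) involves only $S_{33}$. The distribution of $r$ is therefore unchanged by $r\to u_0rv_0$, for any unitary $u_0,v_0$ (with $v_0=u_0^{\rm T}$ if $\beta=1$). Choosing these at random, we may take $u$ and $v$ to be Haar distributed and independent of $D$, and for $\beta=2$ also of each other. Thus the pair $(\mathbf n,\mathbf m)$ is independent of $(a,b)$, and $\mathbf n$ is uniform on the sphere. For $\beta=2$, $\mathbf m$ is an independent copy of $\mathbf n$. For $\beta=1$ we have $\mathbf m\cdot\boldsymbol\sigma=(\mathbf n\cdot\boldsymbol\sigma)^{\rm T}$, so $\mathbf m=(n_x,-n_y,n_z)$.

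The average over the sphere is done by Archimedes' theorem: the component of $\mathbf n$ along any axis is uniform on $[-1,1]$. We abbreviate
\[
X=1-2G,
\]
and denote the unit step function by $\Theta$. For $\beta=1$, let $z=|n_z|$ and let $\psi$ be twice the azimuth of $\mathbf n$. Then
\begin{equation}
X=\xi+(a-\xi)z^2,\qquad \xi=b\cos\psi , \label{X1}
\end{equation}
with $z$ uniform on $[0,1]$ and $\psi$ an independent uniform angle. Changing variables from $z$ to $G$ gives
\begin{equation}
P(G)=\left\langle\frac{\Theta(a-X)\,\Theta(X-\xi)}{\sqrt{(a-\xi)(X-\xi)}}\right\rangle\qquad(\beta=1). \label{P1}
\end{equation}
For $\beta=2$, $X$ is the inner product of $\mathbf n$ with an independent vector of length $L$, where
\begin{equation}
L^2=b^2+(a^2-b^2)z^2 \label{X2}
\end{equation}
and $z=|m_z|$ is uniform on $[0,1]$. Given $L$, the variable $X$ is uniform on $[-L,L]$. If $p$ denotes the density of $L^2$, then
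\begin{equation}
P(G)=\left\langle\frac{\Theta(L-|X|)}{L}\right\rangle=2\int_{|X|}^1p(L^2)\,dL\qquad(\beta=2). \label{P2}
\end{equation}

To find the distribution of $a$ and $b$ we use one property of the circular ensemble. \emph{If $M\ge2k$, a $k\times k$ diagonal block $s$ of $S$ has density}
\begin{equation}
P(s)\propto\det(1-ss^\dagger)^{\kappa},\qquad ss^\dagger<1,\qquad \kappa=\tfrac12\beta(M-2k+1)-1, \label{block}
\end{equation}
\emph{relative to the flat measure on complex matrices (complex symmetric matrices if $\beta=1$).} This is known~\cite{PereyraMello}. We include a proof by the Gaussian method of multivariate statistics~\cite{Wishart}, which has been applied to blocks of random unitary matrices in Ref.~\cite{Gaussian}.

Wishart's formula~\cite{Wishart} says the following. For $j\le M$, the map $Y\mapsto W=YY^\dagger$ sends the flat measure on real ($\beta=1$) or complex ($\beta=2$) $j\times M$ matrices to a multiple of
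\begin{equation}
(\det W)^{\beta(M-j+1)/2-1}\,dW,\qquad W>0, \label{Wishart}
\end{equation}
where $dW$ is the flat measure on real symmetric or Hermitian matrices, respectively.

Let $Z$ be a complex $k\times M$ matrix with density $\propto\exp(-\tr ZZ^\dagger)$. Let $Z'=Z^*$ if $\beta=1$, and let $Z'$ be an independent copy of $Z$ if $\beta=2$. Form the Gram matrix
\[
W=\begin{pmatrix}Z\\Z'\end{pmatrix}\begin{pmatrix}Z\\Z'\end{pmatrix}^{\!\dagger}
=\begin{pmatrix}A&C\\C^\dagger&A'\end{pmatrix}.
\]
The rows of $A^{-1/2}Z$ are orthonormal, and their distribution is invariant under right multiplication by unitary matrices. They are thus distributed as $k$ rows of $U$, and we may take $s=A^{-1/2}CA'^{-1/2}$. By Eq.~(\ref{Wishart}) with $j=2k$, the density of $W$ is proportional to $(\det W)^\kappa\exp(-\frac12\beta\tr W)$. (For $\beta=1$, a fixed unitary change of basis turns $W$ into the real Gram matrix of the rows of $\sqrt2\,{\rm Re}\,Z$ and $\sqrt2\,{\rm Im}\,Z$. The matrices $A=A'^*$ and $C=C^{\rm T}$ are linear coordinates on these Gram matrices.) The substitution $C=A^{1/2}sA'^{1/2}$ is linear in $s$, so its Jacobian does not depend on $s$. Neither does $\tr W$. Finally, $\det W=\det A\,\det A'\,\det(1-ss^\dagger)$, and for $A,A'>0$ the condition $W>0$ reads $ss^\dagger<1$. The density factorizes, which proves Eq.~(\ref{block}).

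\section{Single-channel probe}
\label{sec3}

For $N=1$ we have $1-rr^\dagger=tt^\dagger$ with $t=(S_{13},S_{23})^{\rm T}$. The eigenvalues of this matrix are $0$ and $\tau=t^\dagger t=1-|s|^2$, where $s=S_{33}$. Therefore
\begin{equation}
a=1,\qquad b^2=1-\tau. \label{abN1}
\end{equation}
By Eqs.~(\ref{Poisson}) and (\ref{block}), with $k=1$ and $M=3$, the distribution of $s$ on the unit disc is proportional to $(1-|s|^2)^{\beta-1}|1-\gamma s|^{-2\beta-2}\,d^2s$. We remove the barrier by the usual M\"obius transformation~\cite{Moebius}, $s_0=(s-\gamma)/(1-\gamma s)$. Since
\[
1-|s_0|^2=\frac{\Gamma(1-|s|^2)}{|1-\gamma s|^2},\qquad d^2s_0=\frac{\Gamma^2\,d^2s}{|1-\gamma s|^4},
\]
the distribution of $s_0$ is proportional to $(1-|s_0|^2)^{\beta-1}d^2s_0$. So $\tau_0=1-|s_0|^2$ has density $\beta\tau_0^{\beta-1}$ on $[0,1]$, and the phase $\chi$ of $s_0$ is uniform and independent of $\tau_0$. The inverse transformation ($\gamma\to-\gamma$) gives
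\begin{equation}
\tau=\frac{\Gamma\tau_0}{\bigl|1+\gamma\sqrt{1-\tau_0}\,e^{i\chi}\bigr|^2}. \label{tau}
\end{equation}
With Eqs.~(\ref{abN1}) and (\ref{tau}) inserted, Eqs.~(\ref{P1}) and (\ref{P2}) are explicit quadratures for $P(G)$ at every $\Gamma$.

For $\Gamma\to0$ we have $\tau\to0$, so $a=b=1$. Then $G=n_y^2$ if $\beta=1$, and $L=1$ if $\beta=2$. Hence
\begin{equation}
P(G)=\tfrac12\beta\,G^{\beta/2-1}\qquad(\Gamma=0).
\end{equation}

For $\Gamma=1$ and $\beta=1$, $b^2$ is uniform on $[0,1]$, so $be^{i\psi}$ is uniform on the unit disc. Its real part $\xi$ has density $(2/\pi)\sqrt{1-\xi^2}$, and Eq.~(\ref{P1}) becomes
\begin{equation}
P(G)=\frac2\pi\int_{-1}^X\sqrt{\frac{1+\xi}{X-\xi}}\;d\xi=1+X=2-2G. \label{linear}
\end{equation}

For $\Gamma=1$ and $\beta=2$, we have $1-L^2=\tau(1-z^2)$, where $\tau$ has density $2\tau$. Thus
\[
p(L^2)=\int_0^L\frac{2(1-L^2)}{(1-z^2)^2}\,dz=L+(1-L^2)\artanh L .
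\]
The right-hand side is odd in $L$, so with this integrand we may replace $|X|$ by $X$ in Eq.~(\ref{P2}). It follows that $P(0)=0$ and $P'(G)=4(1-2G)+8G(1-G)\ln[(1-G)/G]$. The primitive is
\begin{equation}
P(G)=\tfrac43\left[2G-2G^2-(3G^2-2G^3)\ln G-(1-3G^2+2G^3)\ln(1-G)\right]. \label{logs}
\end{equation}

The first two moments at arbitrary $\Gamma$ can be read off from Eqs.~(\ref{X1}) and (\ref{X2}). For $\beta=1$ we have $\langle X\rangle=\frac13$ and $\langle X^2\rangle=\frac15+\frac4{15}\langle b^2\rangle$. For $\beta=2$ we have $\langle X\rangle=0$ and $\langle X^2\rangle=\frac13\langle L^2\rangle=\frac19(1+2\langle b^2\rangle)$. In terms of $G$,
\begin{equation}
\langle G\rangle=\begin{cases}\frac13&(\beta=1),\\[2pt] \frac12&(\beta=2),\end{cases}
\qquad
{\rm var}\,G=\begin{cases}\frac1{45}\bigl(4-3\langle\tau\rangle\bigr)&(\beta=1),\\[2pt] \frac1{36}\bigl(3-2\langle\tau\rangle\bigr)&(\beta=2).\end{cases} \label{moments}
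\end{equation}
The mean is independent of $\Gamma$ because the coefficient of $b$ in Eq.~(\ref{main}) averages to zero. To find $\langle\tau\rangle$, note that for $0\le q<1$ the average of $|1+qe^{i\chi}|^{-2}$ over $\chi$ is $\sum_{j\ge0}q^{2j}=(1-q^2)^{-1}$. Eq.~(\ref{tau}) then yields
\[
\langle\tau\rangle=\int_0^1\frac{\beta\Gamma\tau_0^{\beta}\,d\tau_0}{\Gamma+(1-\Gamma)\tau_0}
=\begin{cases}(1-\Gamma)^{-2}(\Gamma-\Gamma^2+\Gamma^2\ln\Gamma)&(\beta=1),\\
(1-\Gamma)^{-3}(\Gamma-4\Gamma^2+3\Gamma^3-2\Gamma^3\ln\Gamma)&(\beta=2).\end{cases}
\]
Substitution into Eq.~(\ref{moments}) completes the proof of (i):
\begin{equation}
{\rm var}\,G=\begin{cases}
\dfrac{4-11\Gamma+7\Gamma^2-3\Gamma^2\ln\Gamma}{45(1-\Gamma)^2}&(\beta=1),\\[12pt]
\dfrac{3-11\Gamma+17\Gamma^2-9\Gamma^3+4\Gamma^3\ln\Gamma}{36(1-\Gamma)^3}&(\beta=2).
\end{cases}
\end{equation}
The values at the endpoints follow by continuity. As $\Gamma$ goes from $0$ to $1$, $\langle\tau\rangle$ goes from $0$ to $\beta/(\beta+1)$, and the variance is multiplied by $\frac58$ ($\beta=1$) or $\frac59$ ($\beta=2$).

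\section{Multi-channel probe}
\label{sec4}

Let $N\ge2$ and $\Gamma=1$. By Eq.~(\ref{block}) with $k=2$, the density of $r$ is proportional to
\begin{equation}
\det(1-rr^\dagger)^\kappa=(\tau_1\tau_2)^\kappa,\qquad\kappa=\tfrac12\beta(N-1)-1. \label{Pr}
\end{equation}
To pass to the variables $a$ and $b$, write
\[
r=\begin{pmatrix}w_1+iw_2&iw_3+w_4\\ iw_3-w_4&w_1-iw_2\end{pmatrix},\qquad w\in\mathbb C^{\beta+2},
\]
with $w_4$ omitted if $\beta=1$. The $2\times2$ Gram matrix $H$ of the real vectors ${\rm Re}\,w$ and ${\rm Im}\,w$ satisfies
\[
H_{11}+H_{22}=1-\tfrac12\Sigma,\qquad H_{11}-H_{22}+2iH_{12}=\det r .
\]
Since $|\det r|=b$, it follows that $16\det H=(2-\Sigma)^2-4b^2=(\tau_1-\tau_2)^2$. By the real case of Eq.~(\ref{Wishart}), the flat measure on $r$ becomes $(\det H)^{(\beta-1)/2}dH$. After integration over the phase of $\det r$, this is proportional to
\begin{equation}
|\tau_1-\tau_2|^{\beta-1}\,d\Sigma\;d(b^2)=|\tau_1-\tau_2|^{\beta}\,d\tau_1d\tau_2 . \label{flat}
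\end{equation}
Eq.~(\ref{ab}) maps the triangle $0<\tau_2<\tau_1<1$ one-to-one onto the triangle $0<b<a<1$, with inverse determined by
\[
\Sigma=\frac{2(1-b^2)}{1+a},\qquad
\tau_1\tau_2=\frac{(1-a)(1-b^2)}{1+a},\qquad
(\tau_1-\tau_2)^2=\frac{4(1-b^2)(a^2-b^2)}{(1+a)^2}.
\]
The integral of $(\tau_1-\tau_2)^\beta(\tau_1\tau_2)^\kappa$ over the first triangle, done term by term, is $4/[\beta^2N^\beta(N^2-1)]$ for $\beta=1,2$. Substitution into Eqs.~(\ref{Pr}) and (\ref{flat}) therefore gives the normalized density
\begin{equation}
P(a,b)=\beta^3N^\beta(N^2-1)\,\frac{(1-a)^\kappa}{(1+a)^{\kappa+\beta+1}}\;b\,(1-b^2)^{(\beta N-1)/2}\,(a^2-b^2)^{(\beta-1)/2}. \label{Pab}
\end{equation}
With this weight, Eqs.~(\ref{P1}) and (\ref{P2}) are explicit quadratures for $P(G)$ at every $N\ge2$. This proves (ii).

For $\beta=2$ one can go a step further. At fixed $a$ and $b$, the density of $L^2$ is $\frac12[(a^2-b^2)(L^2-b^2)]^{-1/2}$ for $b<L<a$. It cancels the only factor in Eq.~(\ref{Pab}) that couples $a$ to $b$. The integral over $a$ is then elementary, and with $\eta^2=L^2-b^2$ we find
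\begin{equation}
P(G)=2N(N+1)\int_{|1-2G|}^1\!dL\;\frac{(2N-1+L)(1-L)^{N-1}}{(1+L)^N}\int_0^L\!d\eta\,(1-L^2+\eta^2)^{N-1/2}. \label{allN}
\end{equation}
At $N=1$ the inner integral is $\frac12[L+(1-L^2)\artanh L]$, so this formula also reproduces Eq.~(\ref{logs}).

We turn to the limit $N\to\infty$, in which the entries of $r$ become Gaussian and only the first term of Eq.~(\ref{traces}) survives. Two inequalities make this precise. Put $\rho=\tr rr^\dagger$ and assume $\kappa\ge1$. The weight (\ref{Pr}), extended by zero outside $rr^\dagger<1$, obeys
\begin{equation}
(1-\kappa\rho^2)\,e^{-\kappa\rho}\le\det(1-rr^\dagger)^\kappa\le e^{-\kappa\rho}. \label{bound1}
\end{equation}
The upper bound is $1-\lambda\le e^{-\lambda}$, applied to the eigenvalues of $rr^\dagger$. The lower bound is trivial for $\rho\ge1$. For $\rho<1$ it follows from $\det(1-rr^\dagger)\ge1-\rho\ge(1-\rho^2)e^{-\rho}$ and Bernoulli's inequality. Furthermore, since $|\tau_1-\tau_2|\le\min(\rho,2-\rho)$, Eq.~(\ref{traces}) gives
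\begin{equation}
|2-4G-Q(r)|\le\frac{(\tau_1-\tau_2)^2}{2-\rho}\le\rho^2. \label{bound2}
\end{equation}

We rescale by setting $y=\sqrt\kappa\,r$, $h=\tr yy^\dagger$, and
\[
x=\beta N(2G-1).
\]
By Eq.~(\ref{bound1}), the unnormalized density of $y$ differs from $e^{-h}$ by at most $h^2e^{-h}/\kappa$. By Eq.~(\ref{bound2}), together with $\beta N/2\kappa=1+{\cal O}(N^{-1})$ and $|Q(y)|\le h$, the variable $x$ differs from $-Q(y)$ by at most a constant times $(h+h^2)/N$. All powers of $h$ are integrable against $e^{-h}dy$. Hence each moment of $x$, and its characteristic function at each point, agree up to ${\cal O}(N^{-1})$ with those of $-Q(y)$ under the normalized Gaussian weight $\propto e^{-h}$.

Under this weight $h$ is a sum of $\beta+2$ independent exponential variables of unit mean. Two of them are $|y_{11}|^2$ and $|y_{22}|^2$. The others are $|y_{12}|^2$ and $|y_{21}|^2$ if $\beta=2$, or the single variable $2|y_{12}|^2$ if $\beta=1$. So $-Q(y)$ is a sum of $\beta$ such variables minus a sum of two, with mean $\beta-2$ and variance $\beta+2$. Since $G=\frac12+x/(2\beta N)$, we arrive at
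\begin{align}
\langle G\rangle&=\begin{cases}\frac12-\frac12N^{-1}+{\cal O}(N^{-2})&(\beta=1),\\[2pt] \frac12&(\beta=2),\end{cases}\\
{\rm var}\,G&=\begin{cases}\frac34N^{-2}+{\cal O}(N^{-3})&(\beta=1),\\[2pt] \frac14N^{-2}+{\cal O}(N^{-3})&(\beta=2).\end{cases}
\end{align}
The mean for $\beta=2$ is exact, because Eq.~(\ref{P2}) is even in $X$. This proves (iii).

Convolution of the exponentials shows that $x$ converges in distribution to the density
\begin{equation}
P_\infty(x)=\tfrac14\bigl(1+|x|-\delta_{\beta1}\,x\bigr)\,e^{-|x|}, \label{limit}
\end{equation}
which is the non-Gaussian shape stated in Ref.~\cite{BB97}. The densities themselves converge, in $L^1$. Indeed, by Eq.~(\ref{Pab}) the density of $(\hat a,\hat b)=(Na,Nb)$ tends pointwise to the probability density $\beta^3e^{-\beta\hat a}\,\hat b\,(\hat a^2-\hat b^2)^{(\beta-1)/2}$ on $0<\hat b<\hat a$. By Scheff\'e's lemma it converges in $L^1$. This carries over to $x$, which by Eq.~(\ref{main}) is an $N$-independent function of $\hat a$, $\hat b$, $\mathbf n$, and $\mathbf m$.

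\section{Conclusion}

We have derived the results of Ref.~\cite{BB95}, with the limiting shape corrected as in Ref.~\cite{BB97}, from the identity (\ref{traces}) and its geometric form (\ref{main}). The derivation also accounts for their simplicity. A single-channel probe leaves the mean conductance unchanged because it leaves $a$ equal to 1. The law $P(G)=2-2G$ is one integral over the projection of a uniform disc. The ratio 3 of the variances for a wide ideal probe is the ratio of the two values of $(\beta+2)/\beta^2$, where $\beta+2$ counts the independent entries of $r$. This number does not grow with $N$, which is why the peak does not become Gaussian.

Eqs.~(\ref{main}), (\ref{P1}), and (\ref{P2}) hold for all $N\ge1$ and $0<\Gamma\le1$, provided that source and drain are ideal single-channel leads and $\beta=1,2$. We have determined the distribution of $a$ and $b$ in the two cases considered in Ref.~\cite{BB95}, namely $N=1$ and $\Gamma=1$.

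\begin{thebibliography}{99}

\bibitem{Buettiker} M. B\"uttiker, Phys. Rev. B \textbf{33}, 3020 (1986).

\bibitem{BM94} H. U. Baranger and P. A. Mello, Phys. Rev. Lett. \textbf{73}, 142 (1994).

\bibitem{JPB} R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett. \textbf{27}, 255 (1994).

\bibitem{BB95} P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B \textbf{51}, 7739 (1995); arXiv:cond-mat/9410076.

\bibitem{BB97} P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B \textbf{55}, 4695 (1997); arXiv:cond-mat/9609252, Sec.~III.

\bibitem{PereyraMello} P. Pereyra and P. A. Mello, J. Phys. A \textbf{16}, 237 (1983); W. A. Friedman and P. A. Mello, J. Phys. A \textbf{18}, 425 (1985).

\bibitem{BM95} H. U. Baranger and P. A. Mello, Phys. Rev. B \textbf{51}, 4703 (1995); arXiv:cond-mat/9411056.

\bibitem{BST} C. W. J. Beenakker, J. S\'anchez Fern\'an, and J. Tworzyd{\l}o, \emph{Monitored chaotic scattering}, arXiv:2606.04794. Their observable for symmetric bias is $\frac12-\frac14Q(r)$ in our notation.

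\bibitem{Wishart} J. Wishart, Biometrika \textbf{20A}, 32 (1928) (real case); N. R. Goodman, Ann. Math. Stat. \textbf{34}, 152 (1963) (complex case). See also R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory} (Wiley, New York, 1982). The matrix $A^{-1/2}CA'^{-1/2}$ is the one used there to define canonical correlations.

\bibitem{Gaussian} B. Collins, Probab. Theory Relat. Fields \textbf{133}, 315 (2005); P. J. Forrester, J. Phys. A \textbf{39}, 6861 (2006); T. Jiang, J. Math. Phys. \textbf{50}, 063302 (2009).

\bibitem{Moebius} P. A. Mello, P. Pereyra, and T. H. Seligman, Ann. Phys. (N.Y.) \textbf{161}, 254 (1985); P. W. Brouwer, Phys. Rev. B \textbf{51}, 16878 (1995).

\end{thebibliography}

\end{document}
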